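# Delay-Memory-Predictability Tradeoffs in Reaching a Secret Goal

Claude

*Autonomous unpublished manuscript*

In the Goal Prediction game of Tsitsiklis and Xu, an agent travels on a graph toward a secret goal, while an adversary watches and tries to name it. With a time budget of $w$ and a uniformly distributed goal, the agent can hold the adversary's chance of success to order $1/w$. We ask how much the agent must *remember* in order to do so.

Our main result determines the worst-case prediction risk, up to universal constants, for every memory size. The risk is of order $1/\sqrt w$ for a memoryless agent, and of order $(1+B^{-1}\log w)/w$ for an agent with $B\ge1$ bits. Thus the first bit removes all but a logarithmic factor of the loss, while removing that factor takes order $\log w$ bits. On graphs of maximum degree $\Delta$, the loss disappears precisely when the agent has at least $\Delta$ memory states. For arbitrary goal distributions, any fixed positive number of bits costs a factor of order $\log^2 w$ in delay, in the worst case.

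*Key words:* privacy, goal reaching, finite memory, lifted Markov chains

## 1. Introduction

An agent who only wants to reach her goal quickly has no use for memory: her current location tells her which step to take next. An agent who also wants to conceal her goal must visit decoys, and to visit them efficiently she needs some record of where she has been.

Tsitsiklis and Xu (2018) showed that the predictability of an agent's goal can be made inversely proportional to her delay. Their agent follows a planned walk that may cross itself many times, and she must keep track of her position along it. Is such bookkeeping necessary? Can a stationary policy do as well? If not, what is each additional bit of memory worth? We answer these questions with matching upper and lower bounds.

### 1.1. Preview of the Model

The agent starts at a vertex $x_1$ of an undirected graph and has a random goal $D$. She crosses one edge per period. The adversary knows her strategy, observes her moves, and has a single guess. The adversary wins by naming $D$ no later than the agent reaches it.

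Our only change to this game is that the agent's writable memory has $m$ states. Before leaving, she chooses a table of randomized rules, which may depend arbitrarily on the graph, the goal, and secret coin flips. Each step is then drawn from the table, using only her current vertex and memory state. Anything else she wants to know about her past, such as the elapsed time or the last edge crossed, must be kept in that memory.

### 1.2. Motivating Examples

Randomized motion plans for robots are commonly specified as Markov chains on the set of locations (Duan and Bullo 2021). This is the case $m=1$. Giving the robot a few internal modes leads to larger $m$.

Alternatively, the agent may be a packet whose recipient is to be hidden from an observer of the traffic. If routers are stateless and forward according to the encrypted header alone, then $\log_2 m$ is the number of header bits that they may rewrite.

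### 1.3. The Tradeoffs

The following informal example shows why memory matters.

**Example: Spider.** Let many paths of length $\ell$ be joined at $x_1$, and let $D$ be uniform. If the agent walks straight down the correct leg, the adversary wins with probability about $1/\ell$. To do better, she must also explore wrong legs. With one bit, meaning "outbound" or "inbound," each wrong leg costs $2\ell$ steps. Without it, she cannot tell which way she was heading, and each wrong leg costs order $\ell^2$ steps. A budget of $w=\ell^2$ then buys only a constant number of wrong legs, and the risk stays of order $1/\sqrt w$.

One bit suffices on a spider. The difficulty in general comes from repeated branching: on returning to a junction, the agent may be unable to recall which branches she has already explored.

### 1.4. Preview of Main Results

Suppose that the goal is uniform, and that the budget $w$ is at least twice the diameter and at most the number of vertices. The optimal prediction risk on the least favorable graph has the following order.

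| Memory | Prediction risk |
|---|---|
| none | $1/\sqrt w$ |
| one bit | $(\log w)/w$ |
| $B\ge1$ bits | $(1+B^{-1}\log w)/w$ |
| unrestricted (Tsitsiklis and Xu 2018) | $1/w$ |

We prove two further results.

1. On graphs of maximum degree $\Delta\ge3$, the worst-case risk has order $(\log w)/w$ for every $m$ from $2$ to $\Delta-1$. It drops to order $1/w$ at $m=\Delta$.
2. For every graph and every prior, one bit suffices to come within a factor of two of the unrestricted optimal risk, with a delay that is larger by a factor $O(\log^2 w)$. No fixed amount of memory improves the order of this factor.

### 1.5. Related Work

The game is due to Tsitsiklis and Xu (2018). Erturk and Xu (2019) extend it to randomly perturbed moves. Both papers allow the agent unrestricted memory. In related models, Shi et al. (2025) give an example in which memory improves an entropy-based measure of opacity, and John et al. (2026) use Markov chains with several states per location to design patrols. We are not aware of an earlier quantitative tradeoff between memory and the predictability of a goal.

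Work on exploring trees with little memory (Diks et al. 2004, Bojko et al. 2021) concerns deterministic agents in unknown trees. Our agent knows the graph and may randomize, so those lower bounds do not apply.

Several of our ingredients are classical. Every memoryless walk on a path has quadratic worst-case hitting time (Ikeda et al. 2009, Chen et al. 2012), and our case $m=1$ reflects this fact. The use of a direction bit to avoid diffusion goes back to the study of lifted Markov chains (Chen et al. 1999, Diaconis et al. 2000). Our upper bound uses the heavy-light decomposition of Sleator and Tarjan (1983). The main new technical ingredient is a lower bound on the cost of exploration that holds for all chains with $m$ states per vertex, reversible or not (Proposition 2).

### 1.6. Organization

Section 2 defines the model. Section 3 states the main results, and Section 4 proves them. Section 5 treats arbitrary priors, and Section 6 concludes. Logarithms are to base 2 unless indicated otherwise, and $x_+=\max\{x,0\}$.

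## 2. The Goal Prediction Game with Bounded Memory

An instance consists of a connected simple undirected graph $G=(\mathcal V,\mathcal E)$ with $n\ge2$ vertices, an initial vertex $x_1$, and the distribution $\pi$ of the goal $D$. We write $d_G$ for the diameter and $c^*=\max_v\pi_v$.

### 2.1. Agent Strategies and Controllers

An agent strategy $\psi$ uses $D$ and private randomness to generate a walk $X_1=x_1,X_2,\ldots$ in $G$. The goal-reaching time is $T=\min\{t:X_t=D\}$, and the *delay* is $\mathbb E(T)$.

**Definition 1 ($m$-state Strategies).** An *$m$-state controller* is a time-homogeneous Markov chain $(X_t,S_t)$ on $\mathcal V\times\{1,\ldots,m\}$ in which $X_1=x_1$ and $X_t$ crosses an edge at every step. An *$m$-state strategy* draws a controller from a distribution that may depend on $D$, and then runs it.

### 2.2. Adversary Strategies and the Prediction Risk

The adversary knows the instance and $\psi$, and observes $X_1,X_2,\ldots$ as they occur. The chosen controller and the memory states $S_t$ are hidden. The adversary may randomize, makes at most one guess, and wins if the guess equals $D$ and is made at a time $t\le T$. The *maximal prediction risk* $q^*(\psi)$ is the supremum of the winning probability over all adversary strategies.

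### 2.3. The Minimax Prediction Risk

Let $\mathcal Q(w)$ be the infimum of $q^*(\psi)$ over all strategies with delay at most $w$. Let $\mathcal Q_m(w)$ be the same infimum over $m$-state strategies. For an integer $w\ge2$, define the worst-case risk
$$\mathcal R_m(w)=\sup\{\mathcal Q_m(w):\ 2d_G\le w\le n,\ \pi\text{ uniform}\},$$
where the supremum is over instances. Define $\mathcal R_m^\Delta(w)$ in the same way, using only graphs of maximum degree at most $\Delta$. On all of these instances, $\mathcal Q(w)=\Theta(1/w)$ (Tsitsiklis and Xu 2018).

## 3. Main Results: Characterization of the Worst-Case Risk

**THEOREM 1.** *For every instance and every integer $w$ with $d_G<w\le n$,*
$$\mathcal Q_1(w)\le\frac{12\,nc^*}{\sqrt{w-d_G}},\qquad \mathcal Q_m(w)\le\frac{16\,nc^*(1+\log_m w)}{w-d_G}\quad(m\ge2).\tag{1}$$
*These bounds have the correct order in the worst case. With universal implied constants,*
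$$\mathcal R_1(w)=\Theta\Big(\frac1{\sqrt w}\Big),\qquad \mathcal R_m(w)=\Theta\Big(\frac1w\Big(1+\frac{\log w}{\log m}\Big)\Big)\quad(m\ge2).\tag{2}$$

**COROLLARY 1.** *A worst-case risk of $O(1/w)$ is attainable if and only if the agent has $\Omega(\log w)$ bits of memory.*

When degrees are bounded, there is an exact threshold.

**THEOREM 2.** *Fix $\Delta\ge3$ and $m\ge1$. As $w\to\infty$,*
$$\mathcal R_m^\Delta(w)=\begin{cases}\Theta(1/\sqrt w),&m=1,\\ \Theta((\log w)/w),&2\le m<\Delta,\\ \Theta(1/w),&m\ge\Delta.\end{cases}$$

## 4. Proof of Theorems 1 and 2

### 4.1. Overview of the Proof

For the upper bounds, we cut a spanning tree into pieces, and the agent patrols the piece that contains her goal. At each vertex she uses her memory to visit the $m-1$ largest branches in order, and she samples the other branches at random. The losses caused by sampling add up along a path, rather than multiply, and for $m\ge2$ a path enters at most $\log_m w$ sampled branches.

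For the lower bounds, we construct a tree with $h$ levels of equal total length, in which each junction has at least $m$ branches. In any sequence of round trips from a junction, all but $m-1$ start in a memory state that later recurs at that junction. A recurring state carries a risk of repeating earlier work. We show that, over $h$ levels, this makes exploration less efficient than depth-first search by a factor of order $h$. An adversary who counts newly visited vertices, instead of time, gains the same factor.

### 4.2. Patrolling a Tree

Let $H$ be a tree with root $r$ and $|H|\ge2$ vertices. At each vertex, call the $m-1$ children with the largest subtrees *heavy* (all children, if there are fewer), breaking ties arbitrarily. The other children are *light*. Let $L$ be the largest number of light vertices on a path from $r$. Then
$$L\le|H|-1;\qquad L\le\log_m|H|\ \text{ if }m\ge2;\qquad L\le1\ \text{ if all degrees are at most }m.\tag{3}$$
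The second bound holds because the subtree of a light child contains at most a fraction $1/m$ of its parent's subtree. The third holds because, in that case, only the root can have a light child.

Fix weights $a_u\in(0,1]$ with $a_r=1$ that do not increase along paths from the root. This section needs only $a_u\equiv1$; general weights are used in Section 5.

**Definition 2 (Patrol).** To *explore* a child $c$ of $u$ means to move to $c$, execute Visit$(c)$, and move back to $u$. The procedure Visit$(u)$ has two stages.

1. For each heavy child $c$, in a fixed order, explore $c$ with probability $a_c/a_u$.
2. Draw either a light child $c$, with probability proportional to $a_c$, or "stop," with probability proportional to $a_u$. If a child is drawn, explore it and repeat this stage.

The *patrol* executes Visit$(r)$ repeatedly. Each execution is called a *round*.

**PROPOSITION 1.** *The patrol can be implemented with $m$ memory states. The expected number of moves until it reaches a vertex $v$ is at most*
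$$\frac{2(L+1)}{a_v}\sum_{u\ne r}a_u .$$

*Proof.* On arrival at $u$, the memory records either which heavy child is to be considered next, or that Stage 2 has begun. There are at most $m$ possibilities. When the agent moves to a child, she starts its procedure from the beginning. When she moves from $c$ to its parent, the point at which the parent's procedure resumes is determined by $c$ alone. Thus the vertex and the memory state form a Markov chain.

One execution of Visit$(u)$ explores each child $c$ an expected $a_c/a_u$ times. A round therefore explores $u$ an expected $a_u$ times, and its expected length is $2\sum_{u\ne r}a_u$.

For $u$ on the path from $r$ to $v$, let $g_u$ be the probability that Visit$(u)$ reaches $v$, so that $g_v=1$. Let $c$ follow $u$ on this path. If $c$ is heavy, then $a_ug_u=a_cg_c$. If $c$ is light, then $g_u=a_cg_c/(a_cg_c+a_u)$, that is,
$$\frac1{a_ug_u}=\frac1{a_cg_c}+\frac1{a_u}.$$
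Since $a_u\ge a_v$ along the path, we get $1/g_r\le(L+1)/a_v$. Rounds are independent and identically distributed, and the index of the first one to reach $v$ has mean $1/g_r$. Wald's identity gives the result. Q.E.D.

### 4.3. Completing the Proof of the Upper Bounds

We use a standard fact, proved in Appendix A.1.

**LEMMA 1.** *Let $1\le k\le n$ be an integer. A tree with $n\ge2$ vertices can be covered by at most $2n/k$ subtrees, each having between $2$ and $2k$ vertices.*

Apply the lemma to a spanning tree of $G$, and assign each vertex to one piece that contains it. For each piece, fix a shortest path from $x_1$ to its vertex set, and root the piece at the end of that path.

The agent follows the path to the piece assigned to $D$, and then patrols that piece with unit weights. The path meets the piece only at its root, so following it takes no memory. By Proposition 1, with $L$ maximized over the pieces,
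$$\mathbb E(T)\le1+d_G+2(L+1)(2k-1)\le d_G+4k(L+1).$$
Given the piece, the trajectory is independent of $D$. Even an adversary who is told the piece therefore wins with probability at most $c^*$ times the number of pieces. Hence $q^*(\psi)\le2nc^*/k$.

By (3), the delay is at most $w$ under each of the following choices.

- For $m=1$, take $k=\lfloor\sqrt{(w-d_G)/8}\rfloor$.
- For $m\ge2$, take $k=\lfloor (w-d_G)/(4(1+\log_m w))\rfloor$, and note that $2k\le w$.
- If all degrees are at most $m$, take $k=\lfloor(w-d_G)/8\rfloor$.

When $k\ge1$, rounding loses at most a factor of two. The first two choices give (1), and the third gives $\mathcal Q_m(w)\le32nc^*/(w-d_G)$. When $k=0$, the claimed bound exceeds one, and the agent can simply take a shortest path to $D$. Setting $c^*=1/n$ and using $w-d_G\ge w/2$ gives all the upper bounds in Theorems 1 and 2.

### 4.4. Constructing a Hard Tree

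**Definition 3 (Gadget).** Fix positive integers $b$, $h$, and $\lambda$.

1. $F_0$ is a path with $h$ edges, rooted at one end. Its root is a *terminal*, and its other $h$ vertices form a *tail*.
2. For $1\le j\le h$, the tree $F_j$ consists of a new root, joined to the roots of $b$ copies of $F_{j-1}$ by separate paths of $\lambda b^{j-1}$ edges each.
3. The *gadget* consists of $F_h$ and a path of $\lambda b^h$ edges that joins its root to a new vertex, the *base*.

A gadget has $b^h$ terminals, $hb^h$ tail vertices, and $(h+1)\lambda b^h$ edges outside the tails. A depth-first tour that skips the tails spends $2(h+1)\lambda$ moves per terminal. With too little memory, the cost per terminal is quadratic in $h$.

**PROPOSITION 2.** *Suppose that $m-1\le(1-\varepsilon)b$ for some $\varepsilon\in(0,1)$, and let $\kappa=\varepsilon^2/16$. Consider a Markov chain with $m$ memory states that moves along the edges of the gadget. Suppose that it starts at the base and returns there almost surely. Let $\tau$ be the number of moves until it returns, and let $Y$ be the number of distinct terminals visited by then. Then*
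$$\mathbb E(\tau)\ge\kappa\lambda h^2\,\mathbb E(Y).$$

### 4.5. Proof of Proposition 2

We argue by induction over a class of chains that is preserved when we pass to a subtree.

**Definition 4 (Excursions).** An *excursion* in $F_j$ is a Markov chain with $m$ memory states that starts in a given state at the root. At each step it crosses an edge, stays at its vertex (possibly changing its memory state), or is killed. It can be killed only at the root, and it is killed almost surely. Its *cost* and *coverage* are
$$\xi=\frac{\mathbb E(\text{number of edge crossings})}{\lambda b^j},\qquad \varphi=\frac{\mathbb E(\text{number of distinct terminals visited})}{b^j}.$$

A *trip* from a vertex $u$ is the part of a trajectory between two consecutive times at which it is at $u$. Let $u$ be either the root in an excursion in $F_j$, with $j\ge1$, or the base in Proposition 2. Call a trip from $u$ *deep* if it reaches a copy $F$ of $F_{j-1}$ or, respectively, the copy $F$ of $F_h$. The *type* of a deep trip consists of $F$, the memory state on first reaching $F$, and the memory state on returning to $u$.

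**LEMMA 2.** *Given its type, a deep trip observed only while it is in $F$ is an excursion in $F$. This excursion is conditionally independent of the trajectory before the trip reaches $F$ and after it returns to $u$.*

*Proof.* The independence follows from the strong Markov property. Let $P$ be the transition matrix. Let $g(y)$ be the probability that, from state $y$, the chain first arrives at $u$ in the prescribed memory state. Conditioned on that event, the chain is Markov until its arrival at $u$, with transitions $P(y,y')g(y')/g(y)$. A Markov chain observed on a subset of its states is again Markov. The tree $F$ can be left and re-entered only through its root. A temporary exit thus appears as a stay at the root, and the last exit appears as killing. Q.E.D.

Now fix an excursion in $F_j$, with $j\ge1$. Let $s_1,\ldots,s_N$ be its memory states at the successive times when it is at the root. Trip $i$, for $i<N$, starts in state $s_i$. Call it *final* if $s_i\notin\{s_{i+1},\ldots,s_N\}$. Final trips start in distinct states, none of which is $s_N$. Therefore
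$$\text{there are at most }m-1\text{ final trips.}\tag{4}$$
The next lemma shows that the other trips cause duplicated work.

**LEMMA 3.** *Let $N_z$ be the number of trips that visit a terminal $z$. Let $E_z$ be the event that $N_z\ge1$ and that the first trip to visit $z$ is not final. Then*
$$\mathbb P(N_z\ge2)\ge\tfrac12\,\mathbb P(E_z)^2.$$

*Proof.* Let $f(s)$ be the probability that the chain, started at the root in memory state $s$, visits $z$ before being killed. Let $I$ be the index of the first trip that visits $z$.

Fix $x\ge0$, and consider the first time that the chain is at the root in a state $s$ with $f(s)\le x$. On the event $E_z\cap\{f(s_I)\le x\}$, the terminal $z$ is visited after that time. By the strong Markov property, this event has probability at most $x$. Hence
$$\mathbb E\big(f(s_I);E_z\big)\ge\int_0^1\big(\mathbb P(E_z)-x\big)_+dx=\tfrac12\mathbb P(E_z)^2.$$
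Next consider the first time, after the first visit to $z$, that the chain is at the root in state $s_I$. This is a stopping time, and it is finite exactly on $E_z$. From that time on, the chain visits $z$ again with probability $f(s_I)$. Thus $\mathbb P(N_z\ge2)\ge\mathbb E(f(s_I);E_z)$. Q.E.D.

The agent could avoid duplication by relying on final trips. By (4), this would concentrate her coverage on few branches. We capture both effects with the convex function
$$\Phi(x)=x+\frac\varepsilon4x^2.$$

**LEMMA 4.** *Every excursion in $F_j$, for $0\le j\le h$, satisfies $2+\xi\ge\kappa j^2\Phi(\varphi)$.*

*Proof.* For $j\le1$, the right-hand side is less than 2. Let $j\ge2$, and assume the claim for $j-1$.

For a type $\sigma$, let $\xi_\sigma$ and $\varphi_\sigma$ be the cost and coverage of the excursion given by Lemma 2. Let $b\nu_\sigma$ be the expected number of deep trips of type $\sigma$, and let $b\nu'_\sigma$ be the expected number of those that are final. Then $\nu'_\sigma\le\nu_\sigma$, and (4) gives $\sum_\sigma\nu'_\sigma\le1-\varepsilon$. A deep trip crosses a path of length $\lambda b^{j-1}$ in both directions, so
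$$\xi\ge\sum_\sigma\nu_\sigma(2+\xi_\sigma).\tag{5}$$

Let $N'_z$ be the number of final trips that visit $z$. Whether a trip is final is determined by $s_1,\ldots,s_N$, so by Lemma 2 it does not affect the expected coverage of a trip of given type. Averaging over the $b^j$ terminals, we obtain
$$\operatorname{avg}_z\mathbb E(N_z)=\sum_\sigma\nu_\sigma\varphi_\sigma,\qquad \operatorname{avg}_z\mathbb E(N'_z)=\sum_\sigma\nu'_\sigma\varphi_\sigma=:\alpha,\qquad \operatorname{avg}_z\mathbb P(N_z\ge1)=\varphi.$$
We have $\mathbb E(N_z)\ge\mathbb P(N_z\ge1)+\mathbb P(N_z\ge2)$ and $\mathbb P(E_z)\ge\mathbb P(N_z\ge1)-\mathbb E(N'_z)$. Lemma 3 and Jensen's inequality then give
$$\sum_\sigma\nu_\sigma\varphi_\sigma\ge\varphi+\tfrac12(\varphi-\alpha)_+^2.$$
By the Cauchy–Schwarz inequality, $\alpha^2\le(1-\varepsilon)\sum_\sigma\nu_\sigma\varphi_\sigma^2$. Therefore
$$\sum_\sigma\nu_\sigma\Phi(\varphi_\sigma)\ge\varphi+\Big[\frac{(\varphi-\alpha)_+^2}{2}+\frac{\varepsilon\alpha^2}{4(1-\varepsilon)}\Big].$$
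Since $(\varphi-\alpha)_++\alpha\ge\varphi$, a second use of Cauchy–Schwarz shows that the bracket is at least
$$\frac{\varphi^2}{2+4(1-\varepsilon)/\varepsilon}=\frac{\varepsilon\varphi^2}{4-2\varepsilon}\ge\Big(\frac\varepsilon4+\frac{\varepsilon^2}8\Big)\varphi^2.$$
It follows that
$$\sum_\sigma\nu_\sigma\Phi(\varphi_\sigma)\ge\Phi(\varphi)+2\kappa\varphi^2.\tag{6}$$

Combining (5), the induction hypothesis, and (6), we get
$$\begin{aligned}2+\xi&\ge\kappa(j-1)^2\Phi(\varphi)+2+2\kappa^2(j-1)^2\varphi^2\\&\overset{(a)}\ge\kappa(j-1)^2\Phi(\varphi)+4\kappa(j-1)\varphi\\&\overset{(b)}\ge\kappa j^2\Phi(\varphi).\end{aligned}$$
Step (a) uses $2+2y^2\ge4y$. Step (b) uses $\Phi(\varphi)\le\frac54\varphi$ and $2j-1\le3(j-1)$. Q.E.D.

To finish the proof of Proposition 2, let $p_\sigma$ be the probability that the trip from the base is deep and has type $\sigma$. By Lemmas 2 and 4,
$$\mathbb E(\tau)\ge\lambda b^h\sum_\sigma p_\sigma(2+\xi_\sigma)\ge\kappa\lambda h^2\sum_\sigma p_\sigma b^h\varphi_\sigma=\kappa\lambda h^2\,\mathbb E(Y).\qquad\text{Q.E.D.}$$

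### 4.6. Proof of the Lower Bounds

The adversary uses a variant of the Follow-and-Predict strategy of Tsitsiklis and Xu (2018), in which time is replaced by a count of new vertices. The next lemma is proved in Appendix A.2.

**LEMMA 5.** *Let $\psi$ have finite delay, and let $A\subseteq\mathcal V$ satisfy $\pi(A)>0$. Let $K_A$ be the number of distinct vertices of $A$ visited by time $T$. Then*
$$q^*(\psi)\ge\frac{\pi(A)^2}{2\,\mathbb E(K_A)}.$$
*In particular, $q^*(\psi)\ge1/(2\,\mathbb E(T))$.*

Let $b$ and $\varepsilon$ satisfy the hypothesis of Proposition 2, and let $h\ge3$ and $\lambda=1$. Take a complete binary tree with root $x_1$ and $M$ leaves, and make each leaf the base of its own gadget. The resulting tree $G$ has maximum degree at most $\max\{3,b+1\}$, and
$$n=2M-1+M(2h+1)b^h\le3Mhb^h.$$
Let $\pi$ be uniform and let $A$ be the set of tail vertices. Then $\pi(A)\ge1/3$.

Consider an $m$-state strategy with finite delay, and condition on the goal and the controller. Take a trip that starts before time $T$, from the base into a gadget that does not contain $D$. It almost surely ends by time $T$, since otherwise the goal would never be reached. Proposition 2 thus applies to each such trip, conditionally on its starting state and on its entering the gadget.

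Summing over these trips, the expected number of terminals visited by time $T$ in gadgets not containing $D$ is at most $\mathbb E(T)/(\kappa h^2)$. Each terminal gives access to $h$ tail vertices, and the gadget containing $D$, if any, has $hb^h$ of them. Lemma 5 now yields
$$q^*(\psi)\ge\frac1{18}\Big(hb^h+\frac{\mathbb E(T)}{\kappa h}\Big)^{-1}.\tag{7}$$

Given $w$, let $h$ be the largest nonnegative integer with $h^2b^h\le w$. Suppose first that $h\ge24$, so that $w\ge576$. Take $M=2^{\lceil\log w\rceil}$, which ensures $n\ge w$. A gadget has depth at most $3hb^h\le3w/h\le w/8$. Hence $d_G\le w/4+2\lceil\log w\rceil\le w/2$, and the instance is one of those that define $\mathcal R_m(w)$. Since $hb^h\le w/h$, Eq. (7) gives
$$\mathcal Q_m(w)\ge\frac{\kappa h}{36\,w}.\tag{8}$$
We apply this with three choices of parameters.

1. For $m=1$, take $b=1$ and $\varepsilon=1/2$. Then $h=\lfloor\sqrt w\rfloor$, and the maximum degree is 3.
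2. For $m\ge2$, take $b=2m$ and $\varepsilon=1/2$. Then $w<(h+1)^2b^{h+1}\le(8m)^{h+1}\le m^{4(h+1)}$, so $1+\log_m w\le4h+5$.
3. For fixed $2\le m<\Delta$, take $b=m$ and $\varepsilon=1/m$. Then $h=\Theta(\log w)$, and the maximum degree is $m+1\le\Delta$.

In the first two cases $\kappa=1/64$, and (8) gives the lower bounds in (2) whenever $h\ge24$. If $h<24$, then $\sqrt w$ or $1+\log_m w$, respectively, is bounded by a universal constant. The bound $1/(2w)$ of Lemma 5, on the complete graph with $w$ vertices, then suffices. This proves Theorem 1.

The first and third cases give the lower bounds in Theorem 2 for $m<\Delta$. For $m\ge\Delta$, apply the bound $1/(2w)$ to a complete binary tree with $2^{\lceil\log w\rceil}$ leaves. This proves Theorem 2.

**Remark (Hitting times).** The proof also determines how fast a chain with $m\ge2$ states per vertex can search a graph. By Proposition 1, on every connected graph some controller reaches each vertex within $2n(1+\log_m n)$ expected moves. Conversely, take $b=2m$ and $M=32$ above, so that $hb^h\le n/64$. A controller that ignores $D$ has $q^*=1/n$. By (7), its mean hitting time of a uniformly chosen vertex is $\Omega(nh)=\Omega(n\log_m n)$.

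## 5. Arbitrary Priors

When $\pi$ is far from uniform, the factor $nc^*$ in (1) can be large, and $1/w$ is no longer the right benchmark. We therefore compare bounded and unrestricted memory on the same instance.

**THEOREM 3.**

*(a) For every instance and every $w\ge2$ for which a delay of $w$ is feasible,*
$$\mathcal Q_2(30\,w\log^2w)\le2\,\mathcal Q(w).$$

*(b) For every $m\ge2$ there is an $\eta>0$ with the following property. For arbitrarily large $w$, there is a tree, with a prior that is uniform on a subset of its vertices, for which*
$$\mathcal Q_m(\eta\,w\log^2w)\ge3\,\mathcal Q(w).$$

One logarithm comes from branching, as in Theorem 1. The other comes from the lack of a clock. An unrestricted agent can visit cheap decoys first and expensive ones later, whereas an agent with few states must interleave them. The proof is given in Appendices A.3 and A.4.

## 6. Conclusions and Model Variations

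The inverse relation between delay and predictability depends on the agent's memory. In the worst case, a stationary policy needs the square of the delay that an unrestricted agent needs for the same risk. One bit reduces the loss to a logarithmic factor, and $B$ bits divide that factor only by $B$. Several questions remain.

*Individual graphs.* Our lower bounds concern the least favorable graphs. It would be useful to have a graph parameter that determines $\mathcal Q_m(w)$ on each instance, and to know how far cycles can substitute for memory.

*Growing memory with arbitrary priors.* Theorem 3 is tight for each fixed $m$. We have not determined the loss when $m$ grows with $w$.

*Directed graphs and noisy moves.* The patrol relies on being able to retrace an edge. The value of memory may be different on directed graphs, or under the random perturbations of Erturk and Xu (2019).

## Appendix A: Proofs

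### A.1. Proof of Lemma 1

Root the tree. While at least $k$ edges remain, choose a deepest vertex $u$ whose subtree has at least $k$ edges. A branch at $u$, meaning an edge to a child together with that child's subtree, has at most $k$ edges. Collect branches until they contain at least $k$ edges, and hence at most $2k-1$. Together with $u$, they form one piece. Delete them, keeping $u$.

Any edges left at the end form one last piece. There are at most $1+n/k\le2n/k$ pieces. Q.E.D.

### A.2. Proof of Lemma 5

Let $q=q^*(\psi)$. For any $j\ge1$, the adversary can wait until the agent first reaches her $j$th distinct vertex of $A$, and name that vertex. This shows that $\mathbb P(D\in A,\ K_A=j)\le q$. Hence
$$\mathbb E(K_A)\ge\sum_{j\ge1}\mathbb P(D\in A,\ K_A\ge j)\ge\sum_{j\ge1}\big(\pi(A)-(j-1)q\big)_+\ge\int_0^\infty(\pi(A)-xq)_+\,dx=\frac{\pi(A)^2}{2q}.$$
The last claim follows from $K_{\mathcal V}\le T$. Q.E.D.

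### A.3. Proof of Theorem 3(a)

Let $\psi$ be any strategy with delay at most $w$, and let $T$ be its goal-reaching time. Put $q=q^*(\psi)$ and $J=\lceil2w^2\rceil\le w^4$. By Markov's inequality and Lemma 5,
$$\mathbb P(T>J)\le\frac1{2w}\le q.$$

*Step 1: A walk that can be announced.* This step is the tree case of the duality between chains and antichains (Dilworth 1950). For a walk $y$ from $x_1$ with $t\le J$ entries, let
$$p(y)=\mathbb P\big((X_1,\ldots,X_t)=y,\ T=t\big).$$
Take any family of such walks in which none is a prefix of another. The adversary can name the current vertex as soon as the history belongs to the family. The sum of $p$ over the family is therefore at most $q$.

Define recursively $U(y)=\max\{p(y),\sum_{y'}U(y')\}$, where $y'$ ranges over the one-step extensions of $y$, and the sum is empty when $t=J$. Then $U(x_1)$ is the sum of $p$ over one such family, so $U(x_1)\le q$. Starting with mass $q$ at $x_1$, split the mass of each walk among its extensions so that each $y'$ receives at least $U(y')$. This gives a measure $\mu$ of total mass $q$ on walks with $J$ entries. The mass $\mu(y)$ of the walks that extend $y$ is at least $p(y)$.

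Before moving, the new agent privately simulates $\psi$. If $T\le J$, she draws a walk $\Gamma$ from $\mu$, conditioned on extending $(X_1,\ldots,X_T)$. For a walk $\gamma$ with $\mu(\gamma)>0$ and a vertex $v$ on it, let $y$ be the prefix of $\gamma$ that ends at its first visit to $v$. Then
$$\mathbb P(T\le J,\ D=v,\ \Gamma=\gamma)=p(y)\frac{\mu(\gamma)}{\mu(y)}\le\mu(\gamma).\tag{9}$$
For all other pairs $(\gamma,v)$, this probability is zero.

*Step 2: Replacing the walk by a patrol.* If $T>J$, the agent takes a shortest path to $D$, and arrives no later than time $T$. Otherwise, let $H$ be the tree, rooted at $x_1$, formed by the edges along which $\Gamma$ first enters each of its vertices. Give weight $1/i$ to the $i$th distinct vertex of $\Gamma$. These weights decrease away from the root. The agent runs the patrol on $H$ with $m=2$.

We have $1/a_D\le T$, $\sum_{u\ne x_1}a_u\le\ln J$, and $L\le\log J$. By Proposition 1, the delay is at most
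$$1+2(1+\log J)(\ln J)\,w\le30\,w\log^2w.$$
On the event $T\le J$, the trajectory depends only on $\Gamma$ and fresh randomness. By (9), the risk is at most $\sum_\gamma\mu(\gamma)+\mathbb P(T>J)\le2q$. Taking the infimum over $\psi$ completes the proof. Q.E.D.

### A.4. Proof of Theorem 3(b)

*The instance.* Let $b=2m$ and $\varepsilon=1/2$, so that $\kappa=1/64$. Let $h$ be large, and put $C=(4b)^h$. For $i=1,\ldots,h$, take $2^{2h-i}$ gadgets with $\lambda=4^i$, and call them *class $i$*. All gadgets share the base $x_1$.

Class $i$ has $n_i=2^{-i}C$ terminals, and $N=\sum_in_i$ lies in $[C/2,C]$. Let $\pi$ be uniform on the terminals. The goal is in class $i$ with probability $p_i=n_i/N\in[2^{-i},2^{1-i}]$.

An unrestricted agent can ignore $D$ and tour the classes in increasing order, depth first, skipping the tails. Class $i$ takes $2(h+1)2^iC$ moves, so a goal in that class is reached by time $8h2^iC$. Her delay is at most $w:=16h^2C$, and so $\mathcal Q(w)\le1/N$.

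Let $\delta=1/(40000m)$ and $w'=\delta h^4C$. Since $\log w=\Theta(h)$ for fixed $m$, we have $w'\ge\eta w\log^2w$ for some $\eta=\eta(m)>0$. It remains to show that every $m$-state strategy with delay at most $w'$ has risk at least $3/N$.

*The adversary.* Set
$$W=h^2C,\qquad W_i=\frac{8\cdot2^iw'}{h},\qquad e_i=\frac4{hn_i}.$$
For large $h$, we have $W\le W_i$ for all $i$. The adversary keeps a score, initially zero. Whenever a terminal of class $i$ is first visited at a time $t\le W_i$, the score increases by $e_i$. The adversary names the current vertex when the score first exceeds an independent threshold, uniformly distributed on $[0,1]$.

Let $Z$ be the final score when the controller is run forever. We show below that $\mathbb E(Z)\le1/8$ for every controller, so that $\mathbb P(Z>1\mid\text{class }i)\le1/8$. Markov's inequality and $2^{-i}\le p_i$ also give
$$\sum_i\mathbb P(T>W_i\mid\text{class }i)\le\frac h{8w'}\sum_ip_i\,\mathbb E(T\mid\text{class }i)\le\frac h8.$$
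If $D$ is in class $i$, $T\le W_i$, and $Z\le1$, then the adversary wins with conditional probability $e_i$. Since $p_ie_i=4/(hN)$, the risk is at least
$$\frac4{hN}\Big(h-\frac h8-\frac h8\Big)=\frac3N.$$

*The expected score.* Fix a controller. Consider a trip from $x_1$, conditioned on its initial memory state and on entering a given gadget of class $i$. Let $\tau\le\infty$ be its length, and let $Y\le b^h$ be the number of distinct terminals it visits.

Reweighting the law of the trip by $e^{-\tau/W}$ amounts to killing it with probability $1-e^{-1/W}$ at each move and conditioning it to return alive. As in Lemma 2, the result is again a Markov chain with $m$ memory states. Proposition 2 therefore gives
$$4^ih^2\,\mathbb E\big(Ye^{-\tau/W}\big)\le64\,\mathbb E\big(\tau e^{-\tau/W}\big)\le64\,\mathbb E\big(\min\{\tau,W\}\big).$$
(If the trip almost surely fails to return, the left-hand side is zero.) Since $W\ge4^ih^2b^h$, we also have
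$$4^ih^2\,\mathbb E\big(Y(1-e^{-\tau/W})\big)\le\mathbb E\big(\min\{\tau,W\}\big).$$

For a trip that starts in memory state $s$, let $\ell_{s,i}=\mathbb E(\min\{\tau,W\};\ \text{the trip enters class }i)$ and $\ell_s=\sum_i\ell_{s,i}>0$. By the last two displays, such a trip visits at most $65\,\ell_{s,i}/(4^ih^2)$ terminals of class $i$ in expectation.

The values of $\min\{\tau,W\}$ over all trips begun by time $W_i$ sum to at most $W_i+W\le2W_i$. By the Markov property, the expected number of these trips that start in state $s$ is at most $2W_i/\ell_s$. Since $e_iW_i/(4^ih^2)=32\delta$, we conclude that
$$\mathbb E(Z)\le\sum_{s=1}^m\sum_{i=1}^he_i\,\frac{2W_i}{\ell_s}\cdot\frac{65\,\ell_{s,i}}{4^ih^2}=4160\,\delta m<\frac18.\qquad\text{Q.E.D.}$$
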